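# REDUCING COVERAGE ERROR IN RANDOM-DESIGN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

Cheng, Peng and Wu found that combining kernel fits at nearby points reduces the coverage error of one-sided normal confidence intervals by a factor of about 1.15, the best rate remaining $n^{-1/3}$. We determine how far such gains can go for local constant fits at an interior point. We assume a random design, second-order smoothness, and errors that have all moments and satisfy Cramér's condition. For every $r$, a fixed finite combination of Epanechnikov fits keeps the asymptotic bias, has any prescribed asymptotic variance, and gives a score interval with normal critical values and coverage error $O\{(nh)^{-r/2}+(nh^5)^{1/2}\}$. Thus the rate $n^{-2+\eta}$ is attainable without resampling or estimating higher cumulants. For the corresponding Wald interval, the best rate over fixed kernels and undersmoothing bandwidths is exactly $n^{-8/9}$. Finally, under normal errors, confidence limits of any kind that move with the normal quantile at speed at most $\ell\gg n^{-2/5}$ have worst-case coverage error at least $\{C_*+o(1)\}n^{-2}\ell^{-5}$. The explicit constant $C_*$ is sharp when the design density has zero slope at the point.

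**1. Introduction.** Confidence intervals for a regression function are commonly obtained by referring a studentized kernel estimator to the normal distribution. With sample size $n$ and bandwidth $h$, the one-sided coverage error has a term of order $(nh^5)^{1/2}$ due to bias and a term of order $(nh)^{-1/2}$ due to skewness. Cheng, Peng and Wu [4] reduced the variance of the local linear estimator by combining its values at nearby points, and noted that the method also applies to local constant fits. In their Section 3.2 they found that it improves coverage accuracy too, by a constant factor.

We ask how much accuracy such combinations can deliver. The answer has four parts. First, the order of accuracy is governed by mixed moments of two kernels, one in the estimator and one in the standard error. Second, the moment conditions of any order can be met by a finite combination that satisfies the constraints of [4]. Third, the Wald interval benefits only up to order $(nh)^{-2}$, whereas the score interval has no such ceiling. Finally, the remaining bias term cannot be removed, even by nonlinear or randomized procedures, if the confidence limits vary regularly with the level.

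Coverage expansions for kernel regression were given by Hall [8], Chen and Qin [3] and Calonico, Cattaneo and Farrell [1, 2]. The closest optimality result is Theorem 1 of [2], which develops an idea of Hall and Jing [9]. It concerns local polynomial Wald intervals with the usual standard errors and fixed quantiles, with or without bias correction. When the regression function has a Lipschitz derivative, the best worst-case rate in that class is $n^{-2/3}$. Our rates $n^{-8/9}$ and $n^{-2+\eta}$ are faster, even for one-sided intervals. The results are compatible because our standard error is not of the form allowed in [2]. We also assume more about the design and the errors.

For smooth functions of means, arbitrarily high accuracy is available by inverting Edgeworth expansions [7] or iterating the bootstrap [10]. These methods estimate higher cumulants, explicitly or implicitly. Our intervals use only weighted sums of the responses and of their squares. The construction borrows the idea of random multipliers with prescribed moments from the wild bootstrap [13, 15], but here a fixed kernel evaluated at the design points imitates the multipliers. The proofs use Lindeberg's replacement method [11]. The last lower bound adapts the two-point arguments of Fan [6] and Low [12].

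Section 2 defines the intervals and Section 3 states the results. Section 4 discusses bandwidths, an explicit example and limitations. Section 5 contains the proofs.

## 2. Methodology.

2.1. *Combined estimators.* Let $(X_i,Y_i)$, $1\le i\le n$, be independent observations from
$$Y=m(X)+\sigma(X)\varepsilon,$$
where $X$ has density $f$, and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. Fix a point $x$. For kernels $L$ and $K$ put $U_i=(X_i-x)/h$, $L_i=L(U_i)$, $K_i=K(U_i)$ and
$$\widetilde m=\frac{\sum L_iY_i}{\sum L_i},\qquad \widehat m=\frac{\sum K_iY_i}{\sum K_i},\qquad \widehat\sigma^2=\frac{\sum K_i(Y_i-\widehat m)^2}{\sum K_i}.$$
We normalize by $\int L^2=\int K=1$, and write $\lambda=\int L$ and $\nu_{02}=\int K^2$. The asymptotic variance of $\widetilde m$ is $\sigma^2(x)/\{\lambda^2nhf(x)\}$.

Of particular interest is $L$ proportional to a finite symmetric combination
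$$\widetilde K(u)=\sum_jA_jK(u-t_j),\qquad \sum_jA_j=1,\quad \sum_jA_jt_j=\sum_jA_jt_j^2=0.\tag{2.1}$$
These are the moment conditions of [4]. The numerator and denominator of $\widetilde m$ then combine those of the local constant fits at the points $x+t_jh$. Since $\widetilde K$ and $K$ have the same moments up to order two, $\widetilde m$ and $\widehat m$ have the same asymptotic bias at a fixed twice differentiable $m$. Their asymptotic variances are in the ratio $\int\widetilde K^2:\nu_{02}$.

2.2. *Confidence intervals.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density, $z_\beta=\Phi^{-1}(\beta)$, and $\widehat s=(\sum K_i)^{1/2}/\sum L_i$. The Wald interval is
$$I^W_\beta=\Big[\widetilde m-z_\beta\,\widehat s\,\widehat\sigma\,\big(1+c/\textstyle\sum K_i\big)^{1/2},\ \infty\Big),$$
where the constant $c$ corrects for degrees of freedom. It may be defined arbitrarily when this expression is undefined.

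The score interval, in the manner of Wilson [14], centers the residuals at the hypothesized value:
$$I^S_\beta=\Big\{\theta:\ \sum L_i(Y_i-\theta)\le z_\beta\Big(\sum K_i(Y_i-\theta)^2\Big)^{1/2}\Big\}.$$
Put $y=z_\beta\widehat s$ and $\delta=\widetilde m-\widehat m$. If $\widehat s>0$, $\widehat\sigma>0$ and $|y|<1$, solving a quadratic shows that $I_\beta^S$ is the half-line with lower endpoint
$$\widetilde m-\frac{y\{(1-y^2)\widehat\sigma^2+\delta^2\}^{1/2}-y^2\delta}{1-y^2}.\tag{2.2}$$
Two-sided intervals are obtained from two levels.

2.3. *The order of a pair of kernels.* Suppose that $L_i$ were replaced by $Z_iK_i^{1/2}$, with $Z_i$ independent standard normal variables. Conditioning on the data shows that the score statistic would then be exactly normal. This is useless for estimation, because the weights have mean zero. However, the first moment of the weights is multiplied by $E\varepsilon=0$, so it need not be imitated.

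Accordingly, let $Z\sim N(0,1)$ and $\gamma_a=EZ^a$. For integers $a,b\ge0$, not both zero, define
$$d_{ab}=\int L^aK^b-\gamma_a\int K^{a/2+b}.$$
The *order* of $(L,K)$ is the largest $r$ such that
$$d_{ab}=0\quad\text{whenever } 2\le a+2b\le r+1.\tag{2.3}$$
Always $d_{0b}=d_{20}=0$, so $r\ge1$. The order is finite for bounded kernels with compact support, because $\gamma_{2k}$ grows faster than geometrically. Orders 2, 3 and 4 successively require
$$\begin{gathered}\int L^3=\int LK=0;\qquad \int L^4=3\nu_{02},\quad\int L^2K=\nu_{02};\\ \int L^5=\int L^3K=\int LK^2=0.\end{gathered}$$

**3. Theoretical results.** We work under the following conditions.

ASSUMPTION $(C_K)$. $L$ and $K$ are symmetric, bounded and compactly supported, and do not depend on $n$. Also $K\ge0$, $\int L^2=\int K=1$ and $\lambda>0$.

ASSUMPTION $(C_{m,f})$.

1. $f(x)>0$ and $f(x+t)=f(x)+f'(x)t+O(t^2)$ as $t\to0$, and the same holds for $\sigma$.
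2. For a given $M>0$, $m$ belongs to the class $\mathcal M$ of measurable functions with $|m'(x)|\le M$ and $|m(x+t)-m(x)-m'(x)t|\le Mt^2/2$ for all $t$.
3. All moments $\mu_j=E\varepsilon^j$ are finite, and $\limsup_{|t|\to\infty}|E\exp\{i(t_1\varepsilon+t_2\varepsilon^2)\}|<1$.

ASSUMPTION $(C_h)$. $nh\to\infty$ and $nh^5\to0$.

The class $\mathcal M$ is that of Fan [6] with a bound on the slope. Cramér's condition in part 3 holds whenever $\varepsilon$ has a density. For a family $I=(I_\beta)$ of intervals, put
$$\Delta_n(I)=\sup_{m\in\mathcal M}\ \sup_{0<\beta<1}|P\{m(x)\in I_\beta\}-\beta|.$$

3.1. *Coverage probability.* The standardized bias is
$$B_n=\frac{(nh)^{1/2}}{\sigma(x)f(x)^{1/2}}\int L(u)\{m(x+hu)-m(x)\}f(x+hu)\,du.$$
By symmetry of $L$, it is $O\{(nh^5)^{1/2}\}$ uniformly over $\mathcal M$.

THEOREM 1. *Assume $(C_K)$, $(C_{m,f})$ and $(C_h)$. Suppose that $(L,K)$ has order at least $r\ge2$, and that $K$ has a continuous nonzero derivative on some interval. Take $c=\nu_{02}$. Then, uniformly in $m\in\mathcal M$ and $\beta$,*
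$$P\{m(x)\in I^S_\beta\}=\Phi(z_\beta-B_n)+O\{h^2+(nh)^{-r/2}\},\tag{3.1}$$
$$P\{m(x)\in I^W_\beta\}=\Phi(z_\beta-B_n)+O\{h^2+(nh)^{-\min(r,4)/2}\}.\tag{3.2}$$

Note that $h^2=o\{(nh^5)^{1/2}\}$. The next theorem supplies pairs of arbitrarily high order in two ways.

THEOREM 2. *Let $r\ge2$.*

(a) *Let $K$ be a bounded symmetric density with compact support whose level sets $\{K=t\}$, $t>0$, have measure zero. For every $v>0$ there is a finite symmetric combination (2.1), with rational $t_j$, such that $\int\widetilde K^2=v$ and $(v^{-1/2}\widetilde K,K)$ has order at least $r$.*

(b) *Let $(L_0,K_0)$ satisfy $(C_K)$, with supports in $[-R,R]$, and let $\eta>0$. There is a pair $(L,K)$ of order at least $r$, satisfying $(C_K)$ and supported in $[-R-\eta,R+\eta]$, such that $\|L-L_0\|_2<\eta$ and $K$ is a positive multiple of $K_0$ on $[-R,R]$.*

REMARK 1. The Epanechnikov, triangular and biweight kernels satisfy the conditions on $K$ in both Theorem 1 and part (a). Since the $t_j$ are rational, they lie on an equally spaced grid. Part (b) shows that if $K$ may also be modified, then any order is available with an arbitrarily small change in asymptotic variance and in worst-case bias.

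3.2. *Lower bounds for kernel intervals.* Conditions (2.3) cannot be weakened, and the ceiling in (3.2) holds for every pair.

THEOREM 3. *Assume $(C_K)$ and $(C_h)$, let $(L,K)$ have order exactly $r\ge1$, and let $c$ be any constant. Suppose that $f$ and $\sigma$ are positive constants near $x$. There are $c_0>0$ and a finite set $\mathcal E$ of error laws, each with a bounded density of compact support, such that for large $n$*
$$\max_{\mathcal E}\Delta_n(I^S)\ge c_0(nh)^{-r/2},\qquad \max_{\mathcal E}\Delta_n(I^W)\ge c_0(nh)^{-\min(r,4)/2}.$$
*These bounds already hold at $m\equiv0$.*

REMARK 2. Familiar choices have low order. If $L\ge0$, then $d_{30}>0$ and the order is 1. The sandwich choice $K=L^2$ has $d_{40}=-2\int L^4$, so its order is at most 2. The order is also at most 2 if $K$ is uniform. Indeed, $d_{21}=0$ would confine $L$ to the support of $K$, and $d_{11}=0$ would then give $\lambda=0$.

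3.3. *A lower bound for general confidence limits.* Let $[\widehat\theta_z,\infty)$ be any intervals with nominal levels $\Phi(z)$, jointly measurable in $z$ and the data, and possibly randomized. Some restriction is needed, since tossing a coin between $\widehat\theta_z=\pm\infty$ gives exact coverage.

Say that the limits have *scale at most $\ell_n$* on an open interval $J$ if, when $m\equiv0$, for every $\eta>0$,
$$P\{|\widehat\theta_z-\widehat\theta_{z'}|\le(1+\eta)\ell_n|z-z'|\text{ for all }z,z'\in J\}\to1.\tag{3.3}$$
For a Wald interval with any center, this says only that the standard error is at most $\ell_n\{1+o_p(1)\}$. Put
$$C_*=\frac{9M\sigma^4(x)}{250\sqrt{2\pi}\,f^2(x)}.$$

THEOREM 4. *Assume $(C_{m,f})$ with normal errors, and let $n^2\ell_n^5\to\infty$. If (3.3) holds, then for every $z_0\in J$,*
$$\liminf_{n\to\infty}\ n^2\ell_n^5\sup_{m\in\mathcal M}\sup_{z\in J}|P\{\widehat\theta_z\le m(x)\}-\Phi(z)|\ \ge\ C_*e^{-5z_0^2/2}.$$

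The case $z_0=0$ gives the constant $C_*$ for the worst level. It cannot be increased.

COROLLARY 1. *Let $h=n^{-\kappa}$ with $1/5<\kappa<1$, and let $\eta>0$. There is a pair $(L,K)$, depending only on $\kappa$ and $\eta$, with the following property. Under $(C_{m,f})$ with $f'(x)=0$, the limits (2.2) have scale at most $\ell_n=\sigma(x)\{\lambda^2nhf(x)\}^{-1/2}$ on every bounded $J$, and*
$$\limsup_{n\to\infty}\ n^2\ell_n^5\,\Delta_n(I^S)\le(1+\eta)C_*.$$

Thus ignorance of the error law and of $\sigma$ costs nothing, even in the constant.

COROLLARY 2. (a) *Assume $(C_{m,f})$, let $K$ be the Epanechnikov kernel, and let $v,\eta>0$. There is a combination (2.1) with $\int\widetilde K^2=v$ such that, with $c=\nu_{02}$ and a suitable bandwidth for each interval,*
$$\Delta_n(I^S)=O(n^{-2+\eta}),\qquad \Delta_n(I^W)=O(n^{-8/9}).$$

(b) *In the setting of Theorem 3, add the normal law to $\mathcal E$. For every pair, every $c$ and every bandwidth sequence satisfying $(C_h)$,*
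$$\liminf_{n\to\infty}n^{8/9}\max_{\mathcal E}\Delta_n(I^W)>0.$$

## 4. Implementation.

4.1. *Bandwidth selection.* The terms $(nh)^{-r/2}$ and $(nh^5)^{1/2}$ balance at
$$h=n^{-(r+1)/(r+5)},\tag{4.1}$$
where both equal $n^{-2r/(r+5)}$. Orders 1, 2, 3 and 4 correspond to $n^{-1/3}$, $n^{-4/7}$, $n^{-3/4}$ and $n^{-8/9}$. The standard error is then of order $n^{-2/(r+5)}$, so more accurate intervals are longer. By Theorem 4 this trade-off is unavoidable under (3.3).

4.2. *An explicit combination.* Let $K$ be supported in $[-1,1]$. Give the coefficient $1/12$ to each of the points $\pm2,\pm4,\dots,\pm16$, and the coefficient $-1/6$ to $\pm2\sqrt{102}$. Then (2.1) holds, $\sum A_j^2=1/6$ and $\sum A_j^3=0$. The shifted kernels overlap neither each other nor $K$, so the pair has order 2. For the Epanechnikov kernel this combination divides the asymptotic variance by six and attains one-sided coverage error $O(n^{-4/7})$.

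4.3. *Limitations.* As in [2, 4], coverage is unconditional. The randomness of the design is used in the proofs, and we make no claim for fixed designs or boundary points. The center is a local constant fit, so its bias contains the usual term in $m'(x)f'(x)$. This is why Corollary 1 assumes $f'(x)=0$. The constants in Theorem 1 depend on the kernels and may be large, and we make no claim about moderate sample sizes.

**5. Proofs.** Put $N=nhf(x)$ and $e_i=\{Y_i-m(x)\}/\sigma(x)$. Constants do not depend on $n$, $m\in\mathcal M$ or $z$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. The *flat case* is that in which $m\equiv0$ and $f,\sigma$ are constant near $x$.

Let $D=\operatorname{diag}(1,N^{-1/2},N^{-1/2},N^{-1/2})$ and
$$\xi_i=(L_ie_i,\ K_ie_i^2,\ K_ie_i,\ K_i),\qquad V_i=N^{-1/2}D\xi_i.$$
Define $\xi_i^*$ by replacing $L_i$ with $Z_iK_i^{1/2}$, where the $Z_i$ are independent standard normal variables, independent of the data. Let $V_i^*=N^{-1/2}D\xi_i^*+(B_n/n,0,0,0)$. Write
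$$\sum V_i=(S,W),\qquad \sum V_i^*=(S^*,W),\qquad W=(W_1,W_2,W_3).$$
Given the data, $S^*$ is $N(B_n,W_1)$.

For a nonzero multi-index $\alpha=(a,b_1,b_2,b_3)$, put $b=b_1+b_2+b_3$ and $j=a+2b_1+b_2$. By $(C_{m,f})$,
$$E(e_1^j\mid X_1=x+t)\,f(x+t)/f(x)=\mu_j+c_jt+O(t^2)$$
with $c_j$ bounded. The linear term integrates to zero against symmetric kernels. Hence
$$nEV_1^\alpha=N^{1-(a+2b)/2}\Big\{\mu_j\int L^aK^b+O(h^2)\Big\}.$$
The same formula holds for $N^{-1/2}D\xi_1^*$, with $\gamma_a\int K^{a/2+b}$ in place of $\int L^aK^b$. The shift $B_n/n$ makes $EV_1=EV_1^*$. It changes each other $nE(V_1^*)^\alpha$ by $O(|B_n|/n)=O(h^2)$. Since $\mu_1=0$, for every nonzero $\alpha$ we obtain
$$n\{EV_1^\alpha-E(V_1^*)^\alpha\}=N^{1-(a+2b)/2}\mu_jd_{ab}+O(h^2).\tag{5.1}$$
The $O(h^2)$ terms are absent in the flat case. Also
$$nE(|V_1|^k+|V_1^*|^k)=O(N^{1-k/2}),\qquad k\ge2.\tag{5.2}$$

Let $w_0=(1,0,1)$. Since $h^2=o(N^{-1/2})$, Rosenthal's inequality gives $E|S|^k+E|S^*|^k=O(1)$ and $E|W-w_0|^k=O(N^{-k/2})$. It also shows that $P(\sum L_i\le0)$ is negligible. Let $\Omega$ be the event that $W$ lies in a fixed, sufficiently small ball about $w_0$. Its complement has negligible probability.

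On $\Omega\cap\{\sum L_i>0\}$, coverage is equivalent to $S\le z_\beta H(W)$, where
$$H(w)=w_1^{1/2}\quad\text{or}\quad H(w)=\Big\{\Big(w_1-\frac{w_2^2}{w_3}\Big)\Big(1+\frac c{Nw_3}\Big)\Big\}^{1/2}$$
for the score and Wald intervals, respectively. Using a fixed smooth cutoff, extend $H$ from the ball to $\mathbb R^3$ so that $1/2\le H\le2$, and so that $H$ and each of its derivatives are bounded and converge uniformly as $n\to\infty$. Put $T=S/H(W)$ and $T^*=S^*/H(W)$. The coverage probability is $P(T\le z_\beta)$ up to a negligible term.

Finally, let $\Sigma_i=\sum_{k<i}V_k+\sum_{k>i}V_k^*$.

LEMMA 1. *Let $(L,K)$ have order at least $r$. Let $g$ be bounded and measurable, and put $g_i(v)=Eg(\Sigma_i+v)$. Suppose that $g_i$ is smooth and $|\partial^\alpha g_i(v)|\le C(1+|v|)^{r+3}$ for $1\le|\alpha|\le r+3$. Then*
$$\begin{aligned}Eg(S,W)-Eg(S^*,W)={}&N^{-r/2}\sum_{\alpha:\,a+2b=r+2}\frac{\mu_jd_{ab}}{\alpha!}\,\frac1n\sum_{i=1}^n\partial^\alpha g_i(0)\\&+O\{h^2+N^{-(r+1)/2}\}.\end{aligned}$$
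*The term $h^2$ is absent in the flat case.*

PROOF. The left side is $\sum_iE\{g_i(V_i)-g_i(V_i^*)\}$. Expand $g_i$ about 0 to degree $r+2$. By (5.2) the remainders sum to $O(N^{-(r+1)/2})$.

Apply (5.1) to the polynomial terms. Those with $a+2b\le r+1$ have $\mu_jd_{ab}=0$, by (2.3) and $\mu_1=0$. Those with $a+2b\ge r+3$ are absorbed in the error. $\square$

LEMMA 2. *Assume the conditions of Theorem 1. Let $G$ be an independent standard normal vector in $\mathbb R^4$, and let $\tau=N^{-r-1}$. The density $p_i$ of $D^{-1}(\Sigma_i-E\Sigma_i)+\tau G$ satisfies*
$$\sup_y(1+|y|)^k|\partial^\alpha p_i(y)|\le C_{k,\alpha}$$
*for all $k$ and $\alpha$, all $i$, and all large $n$.*

PROOF. Let $[-R,R]$ contain the supports of both kernels. Let $\chi_0$ be the characteristic function of $\xi_1$ given $|U_1|\le R$. The conditional density of $U_1$ tends uniformly to the uniform density.

We first show that $|\chi_0(t)|$ is bounded away from 1 for large $|t|$ and small $h$, uniformly in $m$. If not, there are sequences of $m$, of $h\to0$ and of $|t|\to\infty$ along which $|\chi_0(t)|\to1$. After passing to a subsequence, there are two cases.

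Suppose that $(t_1,t_2,t_3)$ stays away from 0. Given $U_1=u$, the variable $\langle t,\xi_1\rangle$ is a quadratic in $\varepsilon_1$. Since $e_1=\{1+O(h)\}\varepsilon_1+O(h)$, its two nonconstant coefficients form a vector of norm at least half that of
$$(t_1L(u)+t_3K(u),\ t_2K(u)).$$
The kernels are bounded, and they are linearly independent because $\int LK=0$. So this norm is bounded below on a set of $u$ whose measure is bounded below. Cramér's condition bounds the modulus of the characteristic function of $(\varepsilon,\varepsilon^2)$ away from 1 outside every neighborhood of 0. This is a contradiction.

Otherwise $(t_1,t_2,t_3)\to0$ and $|t_4|\to\infty$. Then $\chi_0(t)=E\exp\{it_4K(U)\}+o(1)$, with $U$ uniform on $[-R,R]$. The law of $K(U)$ has a nonzero absolutely continuous component, so the Riemann–Lebesgue lemma gives a contradiction.

The same argument applies to $\xi_1^*$. In the first case, condition also on $Z_1=\zeta$ with $|\zeta|\le1$, and use the linear independence of $\zeta K(u)^{1/2}$ and $K(u)$.

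Every characteristic function satisfies $1-|\chi_0(2t)|^2\le4\{1-|\chi_0(t)|^2\}$, and $P(|U_1|\le R)$ is of order $h$. Therefore the unconditional characteristic function $\chi$ of either $\xi_1$ or $\xi_1^*$ satisfies
$$|\chi(t)|\le1-c_1h\min(1,|t|^2)$$
for some $c_1>0$.

The Fourier transform of $p_i$ is $e^{-\tau^2|t|^2/2}$ times $n-1$ centered characteristic functions evaluated at $t/\sqrt N$. Each of these $n-1$ factors has first derivatives $O(|t|/n)$ and higher derivatives $O(1/n)$. By Leibniz's rule, a derivative of order $k$ of the transform is at most
$$C_k(1+|t|)^k\exp\{-c_2\min(N,|t|^2)-\tau^2|t|^2/4\}.$$
Its integral against any power of $|t|$ is bounded in $n$, because $e^{-c_2N}$ is smaller than every power of $\tau$. Fourier inversion completes the proof. $\square$

PROOF OF THEOREM 1. Let $g(v)$ be the probability that $v+\tau DG$ belongs to $\{(s,w):s\le zH(w)\}$. Write $E\Sigma_i=(\bar s,\bar w)$, so that $|\bar s|\le|B_n|$. For $v=(v_1,v')$,
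$$g_i(v)=\int_{\mathbb R^3}\int_{-\infty}^{\zeta}p_i(y_1,y')\,dy_1\,dy',\qquad \zeta=zH(\bar w+N^{-1/2}y'+v')-\bar s-v_1.$$
A $v$-derivative of order $k\ge1$ of the inner integral is at most
$$C(1+|z|)^k\sum_{l<k}|\partial_1^lp_i(\zeta,y')|.$$
Since $H\ge1/2$, we have $|z|\le2(|\zeta|+|\bar s|+|v_1|)$. Lemma 2 therefore verifies the hypothesis of Lemma 1, uniformly in $z$. Thus
$$Eg(S,W)-Eg(S^*,W)=O(h^2+N^{-r/2}).$$

Outside an event of negligible probability, adding $\tau DG$ changes $T$ and $T^*$ by at most $\tau N=N^{-r}$. So $P(T\le z)$ lies between the two values $P(T^*\le z\pm2N^{-r})$, up to $O(h^2+N^{-r/2})$. On $\Omega$, the conditional distribution function of $T^*$ given the data is $\Phi[\{zH(W)-B_n\}/W_1^{1/2}]$, which is uniformly Lipschitz in $z$. Moreover,
$$|B_n|\,E(|W_1^{-1/2}-1|;\Omega)=O(|B_n|N^{-1/2})=O(h^2).$$
Writing $H(W)^2/W_1=1+\Theta$ on $\Omega$, we conclude that
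$$P(T\le z)=E[\Phi\{z(1+\Theta)^{1/2}-B_n\};\Omega]+O(h^2+N^{-r/2}).\tag{5.3}$$
For the score interval $\Theta=0$, which proves (3.1).

For the Wald interval,
$$\Theta=\frac c{NW_3}-Q-\frac{cQ}{NW_3},\qquad Q=\frac{W_2^2}{W_1W_3}.\tag{5.4}$$
We have $EW=w_0+O(h^2)$ and $EW_2^2=\nu_{02}/N+O(h^2)$. The third and fourth central moments of $W$ are $O(N^{-2})$. Taylor expansion about $w_0$ gives
$$E(\Theta;\Omega)=\frac{c-\nu_{02}}N+O(h^2+N^{-2}),\qquad E(\Theta^2;\Omega)=O(N^{-2}),\tag{5.5}$$
again without $h^2$ in the flat case. The first two $\Theta$-derivatives of the integrand in (5.3) are bounded uniformly in $z$ for $|\Theta|\le1/2$. Taking $c=\nu_{02}$ yields (3.2). $\square$

PROOF OF THEOREM 2. Let $\mathcal J=\{(a,b):a\ge1,\ b\ge0,\ 2\le a+2b\le r+1\}$. We must arrange that $d=(d_{ab})_{\mathcal J}$ vanishes.

(a) Let $\zeta_k$ and $\pi_k>0$, $1\le k\le r+1$, be the nodes and weights of Gaussian quadrature for $N(0,1)$. Then $\sum\pi_k\zeta_k^a=\gamma_a$ for $a\le r+1$.

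We use Lyapunov's convexity theorem in the following form [5]. Given finitely many integrable functions on $(0,\infty)$, there is a measurable partition $(E_k)$ such that $E_k$ carries the fraction $\pi_k$ of the integral of each. Apply this to $K^{l/2}$, $2\le l\le r+1$, and set $L_0(u)=\zeta_kK(u)^{1/2}$ for $|u|\in E_k$. Then $d(L_0)=0$.

Let $\mathcal X$ be the Banach space of real even functions in $L^2\cap L^{r+1}$. With $K$ fixed, $L\mapsto d(L)$ is a continuous polynomial map on $\mathcal X$. Its derivative at $L_0$ is onto. Otherwise there would be coefficients $c_{ab}$, not all zero, with
$$\sum_{\mathcal J}c_{ab}\,aL_0^{a-1}K^b=0\quad\text{almost everywhere}.$$
On $E_k\cap\{K>0\}$, which has positive measure, the left side is a polynomial in $K^{1/2}$. The level sets of $K$ there are null, so
$$\sum_{a+2b=l}c_{ab}\,a\zeta_k^{a-1}=0$$
for each $l$ and $k$. A polynomial of degree at most $r$ with $r+1$ roots is zero. Hence all $c_{ab}=0$, a contradiction.

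Let $\mathcal V$ consist of the finite symmetric combinations $\sum A_jK(\cdot-t_j)$ with rational $t_j$ and $\sum A_j=\sum A_jt_j^2=0$. We claim that $\mathcal V$ is dense in $\mathcal X$. A continuous functional that annihilates $\mathcal V$ is represented by an even $g\in L^2+L^{(r+1)/r}$. Then $(K*g)(t)$ has the form $c_1+c_2t^2$ for rational $t$, and by continuity for all $t$. Since $K*g\in L^2$, it vanishes. The Fourier transform of $g$ is a function, by the Hausdorff–Young inequality, and that of $K$ has isolated zeros. So $g=0$, and the claim follows from the Hahn–Banach theorem.

By density there is a finite-dimensional subspace $\mathcal V_0\subset\mathcal V$ on which the derivative of $d$ at $L_0$ is bijective. By the implicit function theorem, every $L_1$ sufficiently close to $L_0$ admits $g\in\mathcal V_0$ with $d(L_1+g)=0$. Choose $L_1$ in the dense set $v^{-1/2}K+\mathcal V$, and put $L=L_1+g$. Then $\widetilde K=v^{1/2}L$ lies in $K+\mathcal V$, so it satisfies (2.1). Finally, $d_{20}=0$ gives $\int\widetilde K^2=v$.

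(b) For $\zeta\in\mathbb R$ and $y>0$, let
$$q(\zeta,y)=\big(y^{a+2b}(\zeta^a-\gamma_a)\big)_{(a,b)\in\mathcal J}.$$
The convex cone generated by these vectors is $\mathbb R^{\mathcal J}$. If it were not, a nonzero linear functional would be nonnegative on all of them. Its normal average over $\zeta$ is zero for each $y$, so it would vanish on all of them. This is impossible, because the monomials $y^{a+2b}\zeta^a$ are distinct.

Representing each signed coordinate vector in the cone, we obtain a fixed finite set of pairs $(\zeta_k,y_k)$ with the following property. Every $\delta\in\mathbb R^{\mathcal J}$ equals $\sum\omega_kq(\zeta_k,y_k)$ for some $0\le\omega_k\le C|\delta|$.

For $t\ge1$, apply this to $\delta_{ab}=-t^{3-a-2b}d_{ab}(L_0,K_0)$. This vector is bounded in $t$, since $d_{20}(L_0,K_0)=0$. Immediately outside $[-R,R]$, choose disjoint symmetric sets of measures $\omega_kt^{-3}$. Extend $(L_0,K_0)$ by the values
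$$L=ty_k\zeta_k,\qquad K=t^2y_k^2$$
on the $k$th set. This adds $t^{a+2b-3}\delta_{ab}$ to $d_{ab}$, so now $d=0$.

Furthermore, $\|L-L_0\|_2^2=O(1/t)$, and $\int L^2=\int K=\rho^2$ with $\rho=1+O(1/t)$. Replacing $(L,K)$ by $(L/\rho,K/\rho^2)$ preserves $d=0$ and restores the normalization. All the requirements hold for large $t$. $\square$

PROOF OF THEOREM 3. Work in the flat case. For $\psi\in C_c^\infty(\mathbb R)$,
$$|E\psi(T)-E\psi(Z)|\le\|\psi'\|_1\sup_z|P(T\le z)-\Phi(z)|.$$
It therefore suffices to show that $E\psi(T)$ varies with the error law by the stated amounts.

The function $g(s,w)=\psi\{s/H(w)\}$ has bounded derivatives. By Lyapunov's central limit theorem, $\Sigma_i$ converges in law to $(Z,w_0)$, uniformly in $i$. Lemma 1 gives
$$E\psi(T)=E\psi(T^*)+N^{-r/2}\Big\{\sum_{j\le r+2}\mu_j\Lambda_j(\psi)+o(1)\Big\},\tag{5.6}$$
where the functionals $\Lambda_j$ do not depend on the error law. Only the indices $\alpha=(a,b,0,0)$ have $j=r+2$. So, for either interval,
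$$\Lambda_{r+2}(\psi)=\sum_{a+2b=r+2}\frac{d_{ab}}{a!\,b!}\,\partial_s^a\partial_q^b\,E\psi\Big(\frac{Z+s}{\sqrt q}\Big)\Big|_{s=0,\,q=1}.$$

This functional is integration against a polynomial times $\phi$, and it is not zero. Indeed, take the term with $d_{ab}\ne0$ and $a$ least, so that $a\ge1$. At $\psi(t)=t^a$ all other terms vanish, and the value is $d_{ab}\binom{-a/2}{b}\ne0$. Hence some $\psi\in C_c^\infty$ has $\Lambda_{r+2}(\psi)\neq0$.

Let $P_k$ be the Legendre polynomial of degree $k\ge3$. Let $F_k^\pm$ have the densities $\{1\pm P_k(t/\sqrt3)\}/(2\sqrt3)$ on $[-\sqrt3,\sqrt3]$. These laws agree with the uniform law $F^0$ in their moments of order less than $k$, and differ from each other in the $k$th.

For the score interval, $E\psi(T^*)-E\psi(Z)$ is negligible. Comparing $F_{r+2}^+$ with $F_{r+2}^-$ in (5.6) proves the first bound.

For the Wald interval, put $\Psi(t)=E\psi\{Z(1+t)^{-1/2}\}$. Then
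$$E\psi(T^*)=\Psi(0)+\Psi'(0)E(\Theta;\Omega)+\tfrac12\Psi''(0)E(\Theta^2;\Omega)+O(N^{-3}).\tag{5.7}$$
By (5.5), this depends on the error law only through $O(N^{-2})$ terms. The same comparison proves the second bound when $r\le3$.

Now let $r\ge4$. Then (5.6) holds with $r$ replaced by 4. Choose $\psi$ with $\Psi'(0)=-\frac12E\{Z\psi'(Z)\}\ne0$. For a quantity $A$ depending on the error law, write
$$\nabla A=A(F_3^+)+A(F_3^-)-2A(F^0).$$
Since $\nabla\mu_j=0$ for every $j$, we have $\nabla E\psi(T)=\nabla E\psi(T^*)+o(N^{-2})$.

Under each of the three laws, $NQ1_\Omega$ converges to $\nu_{02}Z^2$ in law and in moments, while $W_3$ does not involve the errors. So (5.4) and (5.7) give
$$\nabla E\psi(T)=-\Psi'(0)\,\nabla E(Q;\Omega)+o(N^{-2}).$$

On $\{W_3\ge1/2\}$ let $v_i=K_i/\sum K_l=O(1/N)$, and put
$$s_k=\sum v_i^k,\qquad \bar\varepsilon=\sum v_i\varepsilon_i,\qquad \delta=\sum v_i(\varepsilon_i^2-1).$$
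On $\Omega$,
$$Q=\bar\varepsilon^2/(1+\delta)=\bar\varepsilon^2(1-\delta+\delta^2)+O(\bar\varepsilon^2|\delta|^3),$$
and the remainder has expectation $O(N^{-5/2})$. Given the design, the polynomial part has expectation
$$s_2-(\mu_4-1)s_3+(\mu_4-1+2\mu_3^2)s_2^2+O(N^{-3}).$$
Replacing $\Omega$ by $\{W_3\ge1/2\}$ has a negligible effect on that part. The three laws share $\mu_4$, and $Ns_2\to\nu_{02}$ boundedly in probability on this event. Hence
$$\nabla E\psi(T)=-4\Psi'(0)\,\mu_3(F_3^+)^2\,\nu_{02}^2\,N^{-2}+o(N^{-2}).$$
The coefficient is nonzero, which completes the proof. $\square$

PROOF OF THEOREM 4. Denote the double supremum by $\Delta$, and write $\ell=\ell_n$. It suffices to consider subsequences on which $\Delta\to0$. Put
$$w=\frac{3\sigma^2(x)e^{-z_0^2}}{5nf(x)\ell^2},\qquad \theta=\frac{Mw^2}2,\qquad g(x+t)=\theta(1-t^2/w^2)_+.$$
Then $\pm g\in\mathcal M$, $w\to0$ and $\theta/\ell\to0$. Let $P_\pm$ be the laws of the sample under $m=\pm g$.

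Given the design, the total variation distance between these laws is $2\Phi(\rho)-1\le2\phi(0)\rho$, where $\rho^2=\sum g(X_i)^2/\sigma^2(X_i)$. Since $\int g^2=16\theta^2w/15$, Jensen's inequality bounds the unconditional distance by
$$\mathrm{TV}\le\{\tfrac85\phi(z_0)+o(1)\}\,\theta/\ell.\tag{5.8}$$
The distance from $P_-$ to the law under $m\equiv0$ likewise tends to zero. So (3.3) holds under $P_-$.

For $z\in J$,
$$P_-(\widehat\theta_z\le-\theta)\ge\Phi(z)-\Delta,\qquad P_-(\widehat\theta_z\le\theta)\le\Phi(z)+\Delta+\mathrm{TV}.\tag{5.9}$$
In particular, $P_-(-\theta<\widehat\theta_z\le\theta)\le2\Delta+\mathrm{TV}$.

Take $\eta>0$ with $[z_0-\eta,z_0+\eta]\subset J$. Consider the event that the Lipschitz bound in (3.3) holds, $\widehat\theta_{z_0-\eta}>\theta$ and $\widehat\theta_{z_0+\eta}\le-\theta$. By (5.9), its probability under $P_-$ is at least $\Phi(z_0+\eta)-\Phi(z_0-\eta)-o(1)$. On this event, the set of $z\in[z_0-\eta,z_0+\eta]$ with $-\theta<\widehat\theta_z\le\theta$ has measure at least $2\theta/\{(1+\eta)\ell\}$. Fubini's theorem gives
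$$2\eta(2\Delta+\mathrm{TV})\ge\frac{2\theta}{(1+\eta)\ell}\{\Phi(z_0+\eta)-\Phi(z_0-\eta)-o(1)\}.$$

Use (5.8), let $n\to\infty$, and then let $\eta\to0$. This yields $\liminf\ell\Delta/\theta\ge\phi(z_0)/5$. Finally,
$$\frac{\phi(z_0)\theta}{5\ell}=C_*e^{-5z_0^2/2}n^{-2}\ell^{-5}.\qquad\square$$

PROOF OF COROLLARY 1. Choose $r\ge2$ with $r(1-\kappa)>5\kappa-1$, so that $(nh)^{-r/2}=o\{(nh^5)^{1/2}\}$. Apply Theorem 2(b) with $K_0$ the Epanechnikov kernel and $L_0=(5/3)^{1/2}K_0$.

The derivative of (2.2) in $z_\beta$ is $-\widehat s\,\widehat\sigma\{1+o_p(1)\}=-\ell_n\{1+o_p(1)\}$, uniformly on bounded sets. This proves (3.3). The event on which (2.2) is unavailable for such levels has probability smaller than every power of $n$.

Since $f'(x)=0$,
$$\sup_{\mathcal M}|B_n|\le\{1+o(1)\}\,\frac{M\sigma^4(x)}{f^2(x)n^2\ell_n^5}\cdot\frac{\int u^2|L(u)|\,du}{2\lambda^5}.$$
The last factor equals $9/250$ at $L_0$. It is continuous in the $L^2$ norm among kernels supported in a fixed bounded interval. Taking $L$ close enough to $L_0$ and using (3.1) with $|\Phi(z-B_n)-\Phi(z)|\le\phi(0)|B_n|$ proves the result. $\square$

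PROOF OF COROLLARY 2. For (a), apply Theorem 2(a) with $r\ge4$ and $10/(r+5)\le\eta$. Then use Theorem 1, with the bandwidth (4.1) for $I^S$ and with $h=n^{-5/9}$ for $I^W$.

For (b), the Wald limits satisfy (3.3) with $\ell_n$ of order $(nh)^{-1/2}$. Theorems 3 and 4 bound the maximal coverage error below by a positive multiple of
$$\max\{(nh)^{-2},(nh^5)^{1/2}\}\ge\{(nh)^{-2}\}^{5/9}\{(nh^5)^{1/2}\}^{4/9}=n^{-8/9}.\qquad\square$$
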